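# The sharp settling-time constant of a class of fixed-time stable systems of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For positive parameters with $kp<1<kq$, the settling time of the scalar system $\dot x=-(\alpha|x|^p+\beta|x|^q)^k\operatorname{sign}x$ has a known least upper bound $\gamma$. We extend this result to a chain of $n$ integrators whose input is bounded by $\kappa(\alpha\|x\|^p+\beta\|x\|^q)^k$. First, for every $T_c>0$ and the gain $\kappa=(2n-1)\gamma/T_c$, there is a continuous time-invariant feedback whose settling time has least upper bound exactly $T_c$. Second, no constant smaller than $(2n-1)\gamma$ works for all $T_c$, even for discontinuous or time-varying memoryless feedback with Filippov solutions. Third, the dependence on $n$ is a cost of feedback, since any time above $2\gamma/\kappa$ suffices in open loop. Finally, for chains of any order with bounded matched perturbations, we give a sliding-mode controller whose worst-case settling time equals a number chosen in advance.

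## 1. Introduction

A fixed-time stable system reaches the origin within a time that is bounded independently of its initial state [1, 2]. A designer who must meet a deadline needs the exact value of this bound, because any overestimate is paid for in gain. The standard example is

$$\dot x=-\Phi(|x|)\operatorname{sign}x,\qquad \Phi(s)=(\alpha s^p+\beta s^q)^k, \tag{1}$$

where, throughout the paper, $\alpha,\beta,p,q,k>0$ and $kp<1<kq$. Polyakov [2] bounded its settling time, and a special case was computed exactly in [3]. Aldana-López, Gómez-Gutiérrez, Jiménez-Rodríguez, Sánchez-Torres and Defoort [4, Theorem 1] proved that the least upper bound is

$$\gamma=\int_0^\infty\frac{ds}{\Phi(s)}=\frac{\Gamma(m_p)\Gamma(m_q)}{\alpha^k\Gamma(k)(q-p)}\Big(\frac\alpha\beta\Big)^{m_p},\qquad m_p=\frac{1-kp}{q-p},\quad m_q=\frac{kq-1}{q-p}. \tag{2}$$

Hence $\gamma/T_c$ is exactly the gain that a single integrator needs for a deadline $T_c$.

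Less is known for the chain of integrators

$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=u. \tag{3}$$

Time-invariant designs, such as those of [2, 5] and the second-order controller of [4], come with upper estimates of the settling time. Exact values have been obtained when the whole vector field can be rescaled [6], with gains that become singular at the deadline [7, 8], and with gains that depend on the initial state [9].

In the converse direction, Abdel Aal, Chen, Viola and Chen [10, Corollary 5] showed that $\gamma/\kappa$ is the best uniform arrival time over all vector fields with $\|\dot x\|\le\kappa\Phi(\|x\|)$. Their optimal field is radial, so (3) cannot realize it when $n\ge2$. They leave open, in the setting of linear envelopes, how the structure of the plant changes such limits.

This paper finds the constant that replaces $\gamma$ for (3) under the constraint $|u|\le\kappa\Phi(\|x\|)$. To our knowledge, it was not known for any $n\ge2$. There are four results.

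1. For every $T_c>0$ there is a smooth $\psi:\mathbb R^n\setminus\{0\}\to[-1,1]$ such that the continuous feedback
$$u=-\frac{(2n-1)\gamma}{T_c}\,(\alpha\|x\|^p+\beta\|x\|^q)^k\,\psi(x),\qquad u(0)=0, \tag{4}$$
makes (3) fixed-time stable, with $T_c$ as the least upper bound of the settling time. The case $n=1$, $\psi=\operatorname{sign}$, is the result of [4].
2. The constant $(2n-1)\gamma$ is the smallest that works for all $T_c$. With a smaller constant and $T_c$ small, every memoryless feedback $u(t,x)$ has a Filippov solution that misses the deadline.
3. Under the same constraint, each individual state can be steered to the origin in any time larger than $2\gamma/\kappa$, whatever the order.
4. For (3) with bounded matched perturbations, a discontinuous controller, given in terms of an implicitly defined switching function, has worst-case settling time exactly $T_c$.

Several classical ideas enter the proofs. Our switching function comes from a minimum-time problem, in the spirit of Feldbaum's $n$-interval theorem [11]. We study it by counting sign changes, as in Markov's moment problem [12], and by an antipodal argument, as in [13]. Minimum-time surfaces for a constant input bound were used in robust sliding-mode control by Dinuzzo and Ferrara [14]. The lower bound relies on Kneser's connectedness theorem.

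Section 2 collects definitions and two known lemmas. Section 3 proves the first three results, Section 4 treats perturbed systems, and Section 5 concludes. Auxiliary results are in the Appendix.

## 2. Preliminaries and Definitions

We write (3) as $\dot x=Ax+e_nu$ and use the Euclidean norm. The function $\Phi$ is strictly increasing, so $s/\Phi(s)\le\gamma$. Moreover, $s/\Phi(s)\to0$ as $s\to\infty$.

**Definition 1.** A *feedback of gain $\kappa$* is a Borel function $u(t,x)$ with $|u(t,x)|\le\kappa\Phi(\|x\|)$ for all $t\ge0$ and $x\in\mathbb R^n$.

Solutions are those of Filippov [15]. That is, $u(t,x)$ is replaced by the interval between the essential lower and upper limits of $u(t,\cdot)$ at $x$. This interval obeys the same bound as $u$, and for continuous $u$ the solutions are the classical ones. The closed loop is then an inclusion $\dot x\in F(t,x)$ that is *regular*: $F$ has nonempty compact convex values, is measurable in $t$, upper semicontinuous in $x$, and bounded on bounded sets.

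**Definition 2** (Fixed-time and predefined-time stability [2, 16]). The settling time of a solution is the first instant after which it stays at the origin. Let $T(x_0)$ be its supremum over the solutions with $x(0)=x_0$. The origin is *fixed-time stable* if it is Lyapunov stable and $T$ is bounded. If moreover $\sup_{x_0}T(x_0)$ equals a preassigned $T_c$, then $T_c$ is the *strong predefined time*.

**Lemma 1** (Solution sets [15, 17, 18]). *Let $F$ be regular.*

*(i) A solution passes through every point, and it can be continued forward and backward while it stays bounded. Uniform limits of solutions are solutions.*

*(ii) Let $K$ be compact and connected, and suppose that no solution with $x(t_0)\in K$ escapes to infinity at or before $t_1$. Then these solutions form a compact connected subset of $C([t_0,t_1];\mathbb R^n)$.*

Part (ii) is usually stated for bounded $F$. The reduction to that case is given in the Appendix.

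**Lemma 2** (Converse Lyapunov theorem [19, Theorem 1.2]). *Let $F$ be regular and autonomous, with a fixed-time stable origin. Then there is a smooth, positive definite, radially unbounded $V$ such that $\langle\nabla V(x),f\rangle<0$ for all $x\ne0$ and $f\in F(x)$.*

## 3. On the least upper bound for the settling time at arbitrary order

**Theorem 1.** *Let $n\ge1$, and let $\Phi$ and $\gamma$ be as in (1) and (2).*

*(i) For every $T_c>0$ there is a $C^\infty$ function $\psi:\mathbb R^n\setminus\{0\}\to[-1,1]$ such that the origin of (3)–(4) is fixed-time stable and $\sup_{x_0}T(x_0)=T_c$.*

*(ii) There are $C_0,\kappa_0>0$, depending only on $n,\alpha,\beta,p,q,k$, with the following property. Suppose that, under a feedback of gain $\kappa\ge\kappa_0$, every solution of (3) starting at time $0$ exists on $[0,T]$ and satisfies $x(T)=0$. Then*

$$\kappa T\ \ge\ (2n-1)\gamma-C_0\kappa^{-\nu},\qquad \nu=\frac{(1-kp)(kq-1)}{k(q-p)}. \tag{5}$$

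*Consequently, $(2n-1)\gamma$ is the smallest number $c$ such that every deadline $T_c>0$ can be met by a feedback of gain $c/T_c$.*

The last assertion follows from (i) and (ii), since $\kappa=c/T_c\to\infty$ as $T_c\to0$. Sections 3.1 and 3.2 study an auxiliary discontinuous system. Part (i) is proved in Section 3.3 and part (ii) in Section 3.4.

### 3.1. A switching function

**Assumption 1.** The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous, is positive on $(0,\infty)$, and satisfies

$$\ell:=\int_0^\infty\frac{ds}{\varphi(s)}<\infty,\qquad \int_1^\infty\frac{s\,ds}{\varphi(s)}=\infty .$$

Under this assumption, $G(z)=\int_0^z ds/\varphi(|s|)$ is an odd increasing homeomorphism from $\mathbb R$ onto $(-\ell,\ell)$. We say that a function $w$ *falls* on an interval if $G(w(t))+t$ is nonincreasing there, and *rises* if $G(w(t))-t$ is nondecreasing. Such an interval has length at most $2\ell$.

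A *trajectory* is a continuous curve $x(t)\in\mathbb R^n$ with $\dot x_i=x_{i+1}$ for $i<n$. A *profile* is a continuous function $w:[0,\infty)\to\mathbb R$ with compact support. Its *duration* $\tau(w)$ is the first instant after which it vanishes. Exactly one trajectory has $x_n=w$ and vanishes after $\tau(w)$. Its initial state, denoted by $X_n(w)$, has components

$$x_n=w(0),\qquad x_{n-j}=-\int_0^\infty\frac{(-t)^{j-1}}{(j-1)!}\,w(t)\,dt\quad(1\le j\le n-1). \tag{6}$$

**Definition 3.** Let $v\in\mathbb R^m$ and $v_{m+1}=0$. The *zigzag* $w_v$ is the profile for which $G(w_v)$ starts at $G(v_1)$, moves at unit speed to $G(v_2),\dots,G(v_{m+1})$ in turn, and then stays at $0$. These $m$ moves are its *arcs*, and they may have length zero. We put $\mathcal Z_m=\{w_v:v\in\mathbb R^m\}$ and $\mathcal Z_0=\{0\}$.

The sets $\mathcal Z_m$ increase with $m$ and are invariant under forward time shifts. Also,

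$$\tau(w_v)=\sum_{i=1}^m|G(v_i)-G(v_{i+1})|<(2m-1)\ell. \tag{7}$$

**Lemma 3.** *Let Assumption 1 hold.*

*(a) Let $w$ be a profile such that $[0,\tau(w)]$ splits into at most $n$ intervals, on each of which $w$ falls or rises. Let $\tilde w$ be a profile such that $G(\tilde w)$ is 1-Lipschitz. If $X_n(\tilde w)=X_n(w)$ and $\tau(\tilde w)\le\tau(w)$, then $\tilde w=w$.*

*(b) Let $n\ge2$ and $h\le2\ell$. Let $w$ be a profile that is monotone on $[0,h]$, with $w(h+\cdot)\in\mathcal Z_{n-1}$. If $H=\max_{t\ge h}|w(t)|\ge1$, then*

$$\int_1^H\frac{s\,ds}{\varphi(s)}\le C\,\|X_n(w)\|,$$

*where $C$ depends only on $n$, $G(1)$ and an upper bound for $\ell$.*

*(c) The map $v\mapsto X_n(w_v)$ from $\mathbb R^n$ to $\mathbb R^n$ is continuous and proper. For each $x\in\mathbb R^n$ there is exactly one $w^x\in\mathcal Z_n$ with $X_n(w^x)=x$. Both $w^x$, in the uniform norm, and $\tau(w^x)$ depend continuously on $x$.*

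*Proof.* (a) The function $d=G(w)-G(\tilde w)$ is monotone on each of the intervals. It vanishes at $0$ and after $\tau(w)$, and it has the sign of $w-\tilde w$. If $d\not\equiv0$, Proposition A.1 shows that $n\ge2$ and gives a polynomial $P$ of degree at most $n-2$ with $\int_0^\infty P\,(w-\tilde w)\,dt\ne0$. By (6), this contradicts $X_n(\tilde w)=X_n(w)$.

(b) Apply Proposition A.1 to $w$ on $[h,\infty)$. It gives $P(t)=\prod_{j=1}^r(t_j-t)$, where $r\le n-2$ and the $t_j\in(h,(2n-1)\ell)$ are zeros of $w$. After replacing $w$ by $-w$ if necessary, $Pw\ge0$ on $[h,\infty)$.

Since $P>0$ on $[0,h]$, we have $w(h)\ge0$, and monotonicity gives $w\ge-|w(0)|$ on $[0,h]$. The coefficients of $P$ are bounded in terms of $n$ and $\ell$. Hence, by (6),

$$\int_h^\infty|Pw|\,dt\le\Big|\int_0^\infty Pw\,dt\Big|+|w(0)|\int_0^hP\,dt\le C'\|X_n(w)\|.$$

If $t\ge h$ and $|w(t)|\ge1$, then $|t-t_j|\ge G(1)$ for all $j$, so $|P(t)|\ge\min\{1,G(1)\}^{n-2}$. Finally, $|w|$ travels from $H$ to $1$ at speed $\varphi(|w|)$. The integral of $|w|$ over those instants is therefore at least $\int_1^Hs\,ds/\varphi(s)$.

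(c) Uniqueness follows from (a), with $w$ the longer of the two zigzags. The map $f(v)=X_n(w_v)$ is continuous and odd, and it is the identity if $n=1$. If $n\ge2$, then $v_1$ is the last component of $f(v)$. Part (b) and Assumption 1 bound $v_2,\dots,v_n$ in terms of $\|f(v)\|$. Thus $f$ is proper.

Given $x$, choose a ball $B$ centered at $0$ with $\|f\|>\|x\|$ on $\partial B$. Then $\deg(f,B,x)=\deg(f,B,0)$, which is odd by Borsuk's theorem on odd maps [20, Theorem 4.1]. So $x$ lies in the range of $f$.

If $f(v^j)\to x$, then $(v^j)$ is bounded and each of its cluster points $v$ has $w_v=w^x$. Together with (7), this proves the continuity statements. ∎

**Definition 4.** Put $\mathcal T_n(x)=\tau(w^x)$ and $\sigma_1(x)=x$. For $n\ge2$, let $\hat x=(x_2,\dots,x_n)$, so that $w^{\hat x}\in\mathcal Z_{n-1}$, and put

$$\sigma_n(x)=x_1+\int_0^\infty\frac{(-t)^{n-2}}{(n-2)!}\,w^{\hat x}(t)\,dt. \tag{8}$$

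Both functions are continuous, $\sigma_n$ is odd, and $\mathcal T_n<(2n-1)\ell$. By Lemma 3(a), $\mathcal T_n$ is the minimum time to the origin under the constraint $|\dot x_n|\le\varphi(|x_n|)$.

For $n\ge2$, (8) says that $X_n(w^{\hat x})=x-\sigma_n(x)e_1$. By uniqueness, for every $n\ge1$,

$$\sigma_n(x)=0\iff w^x\in\mathcal Z_{n-1}, \tag{9}$$

and in that case $w^x=w^{\hat x}$ if $n\ge2$.

**Lemma 4.** *The following statements hold, as do their mirror images under $x\mapsto-x$.*

*(a) Let $n\ge2$, let $x(\cdot)$ be a trajectory on $[0,h]$, and let $\eta=w^{\hat x(0)}$. If $x_n\le\eta$ on $[0,h]$ and $x_n(h)<\eta(h)$, then $\sigma_n(x(h))<\sigma_n(x(0))$.*

*(b) If $x(\cdot)$ is a trajectory and $x_n$ falls on $[0,h]$, then $\sigma_n(x(h))\le\sigma_n(x(0))$.*

*(c) If $\sigma_n(x)>0$ and $w^x=w_v$ with $v\in\mathbb R^n$, then $v_1>v_2$. The length of this first arc has a positive lower bound on each compact subset of $\{\sigma_n>0\}$.*

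*Proof.* (a) Let $w$ follow $x_n$ on $[0,h]$ and $w^{\hat x(h)}$ afterwards. Subtracting a constant from $x_1$ preserves trajectories, so $X_n(w)=x(0)-\sigma_n(x(h))e_1$. Also, $X_n(\eta)=x(0)-\sigma_n(x(0))e_1$. By (6), the moments of $w-\eta$ of order less than $n-2$ vanish, and

$$\sigma_n(x(h))-\sigma_n(x(0))=\int_0^\infty\frac{(-t)^{n-2}}{(n-2)!}\,(w-\eta)\,dt. \tag{10}$$

On $[h,\infty)$, both profiles are zigzags with $n-1$ arcs, and $G(w)-G(\eta)$ is monotone on each arc of the longer one. It is negative at $h$. Proposition A.1 gives $P(t)=\prod_{j=1}^r(t_j-t)$, with $r\le n-2$ and $t_j>h$, such that $P\,(w-\eta)\le0$ on $[h,\infty)$. The same inequality holds on $[0,h]$ by hypothesis.

Thus $\int_0^\infty P\,(w-\eta)\,dt<0$. The vanishing moments force $r=n-2$, and then (10) is negative.

(b) This is clear for $n=1$. For $n\ge2$, the function $G(x_n)-G(\eta)$ starts at $0$ and is nonincreasing on $[0,h]$. If it is negative at $h$, then (a) applies. Otherwise $x_n=\eta$ on $[0,h]$, so $w=\eta$ by uniqueness and (10) vanishes.

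(c) By (9), $\sigma_n$ vanishes at the end of the first arc. If $v_1\le v_2$, the mirror image of (b) would give $\sigma_n(x)\le0$. The lower bound follows because the vectors $v$ that correspond to a compact set of states form a compact set, by Lemma 3(c). ∎

### 3.2. A class of fixed-time stable relay systems

A *relay trajectory* is a trajectory for which $x_n$ falls on every interval where $\sigma_n(x)>0$ and rises on every interval where $\sigma_n(x)<0$. No condition is imposed on the surface $\sigma_n=0$, which need not be smooth.

**Proposition 1.** *Let $x(\cdot)$ be a relay trajectory. The following hold on its interval of definition.*

*(a) If $\sigma_n(x(t_0))=0$, then $x_n(t_0+t)=w^{x(t_0)}(t)$ for $t\ge0$.*

*(b) The trajectory is bounded for $t\ge0$, and $\mathcal T_n(x(t))\le\max\{\mathcal T_n(x(0))-t,\,0\}$.*

*Proof.* (a) Take $t_0=0$. If $\sigma_n(x(t))\ne0$ for some $t>0$, then Lemma 4(b) or its mirror image, applied from the last preceding zero, gives a contradiction. Hence $\sigma_n(x(t))\equiv0$. This settles $n=1$, and we continue by induction on $n$.

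Let $I$ be a compact interval on which $\sigma_{n-1}(\hat x)>0$. We claim that $g(t)=G(x_n(t))+t$ is constant on $I$. By Lemma 4(c), there is $\lambda>0$ such that, for each $t\in I$, the function $G(w^{\hat x(t)})$ has slope $-1$ on $[0,\lambda]$.

Suppose that $g(t_1)>g(t_2)$, where $t_1<t_2\le t_1+\lambda$ lie in $I$. Move $t_1$ to a maximum point of $g$ on $[t_1,t_2]$. Then $x_n(t)\le w^{\hat x(t_1)}(t-t_1)$ on $[t_1,t_2]$, with strict inequality at $t_2$. By Lemma 4(a), $\sigma_n$ decreases, which is impossible. The case $g(t_1)<g(t_2)$ is excluded in the same way, using a minimum point and the mirror image of Lemma 4(a). This proves the claim.

Thus $G(x_n)$ has slope $-1$ where $\sigma_{n-1}(\hat x)>0$ and, by symmetry, slope $+1$ where $\sigma_{n-1}(\hat x)<0$. In particular, $\hat x$ is a relay trajectory of order $n-1$. It follows the first arc of $w^{\hat x(0)}$ until $\sigma_{n-1}(\hat x)$ vanishes, which happens by the end of that arc at the latest. By the induction hypothesis and uniqueness, it then follows the rest of $w^{\hat x(0)}$. Since $w^{\hat x(0)}=w^{x(0)}$, part (a) is proved.

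(b) Suppose that $\sigma_n(x)>0$ on $[0,t]$. Let $w$ follow $x_n$ on $[0,t]$ and $w^{x(t)}$ afterwards, so that $X_n(w)=x(0)$. By Lemma 4(c), $w$ falls on an interval $[0,h]$ with $t<h\le2\ell$, and $w(h+\cdot)\in\mathcal Z_{n-1}$. Lemma 3(a), with $\tilde w=w^{x(0)}$, rules out $\tau(\tilde w)<\tau(w)$. Therefore

$$t+\mathcal T_n(x(t))=\tau(w)\le\mathcal T_n(x(0)).$$

Moreover, $w(h)\le x_n(t)\le x_n(0)$. Here $w(h)=0$ if $n=1$, and otherwise Lemma 3(b) bounds $|w(h)|$ in terms of $x(0)$. As $t\le2\ell$, the other components are bounded too.

The case $\sigma_n<0$ is symmetric. By continuity, the estimates persist at the first zero of $\sigma_n$, and from then on (a) applies. ∎

**Proposition 2.** *Let $\Delta$ be measurable with $|\Delta(t)|\le\delta$. Let $a$ be continuous, with $a(x)\ge\varphi(|x_n|)+\delta$ for all $x$ and $a(x)>\delta$ for $x\ne0$. Then every solution of*

$$\dot x=Ax+e_n\big(-a(x)\operatorname{sign}\sigma_n(x)+\Delta(t)\big) \tag{11}$$

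*is a relay trajectory. The origin is fixed-time stable, and $T(x_0)\le\mathcal T_n(x_0)<(2n-1)\ell$.*

*Proof.* On an interval where $\sigma_n>0$, we have $\dot x_n<0$ and $\dot x_n\le-\varphi(|x_n|)$ almost everywhere. So $x_n$ vanishes at most once, and away from that instant $\frac{d}{dt}G(x_n)\le-1$. Hence $x_n$ falls. The case $\sigma_n<0$ is symmetric.

Proposition 1(b) now excludes finite escape and gives the bound on $T$. If $\mathcal T_n(x)\le\epsilon<\ell$, then $|w^x|\le G^{-1}(\epsilon)$, so by (6) $x$ is small when $\epsilon$ is small. Since $\mathcal T_n$ is continuous, vanishes at $0$ and does not increase along solutions, the origin is Lyapunov stable. ∎

By (8), $\sigma_n$ takes both signs near each of its zeros. In the Filippov inclusion of (11), $\operatorname{sign}0$ therefore stands for the whole interval $[-1,1]$.

### 3.3. A class of continuous predefined-time stable systems

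The function $\Phi$ satisfies Assumption 1 only if $kq\le2$. To cover all parameters, let $R\ge2$ and define

$$\Phi_R(s)=\begin{cases}\Phi(s),&s\le R,\\ \min\{\Phi(s),\,\Phi(R)s^2/R^2\},&s\ge R,\end{cases}\qquad \gamma_R=\int_0^\infty\frac{ds}{\Phi_R(s)}. \tag{12}$$

Then $\Phi_R$ satisfies Assumption 1, and $\gamma\le\gamma_R\le\gamma+R/\Phi(R)\le2\gamma$. In particular, $\gamma_R\to\gamma$ as $R\to\infty$.

*Proof of Theorem 1(i).* For $n=1$, take $\psi=\operatorname{sign}$ and use (2). Let $n\ge2$ and $\kappa=(2n-1)\gamma/T_c$.

*Step 1: a relay system with time to spare.* Construct $\sigma_n$ from $\varphi=\kappa\Phi_R$, so that $\ell=\gamma_R/\kappa$. Consider (11) with $\delta=0$ and $a(x)=\kappa\Phi(\|x\|)$, to which Proposition 2 applies. Given a solution, let $h$ be the first zero of $\sigma_n(x(t))$. On $[0,h]$, the component $x_n$ is monotone and $|\dot x_n|=\kappa\Phi(\|x\|)$.

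If $|x_n(h)|\le2$, then

$$\kappa h\le\gamma+\int_0^2\frac{ds}{\Phi(s)}<2\gamma .$$

If $|x_n(h)|>2$, apply Lemma 3(b) to the profiles $x_n(t+\cdot)$ with $0\le t\le h$, as Proposition 1(a) permits. It gives $\|x(t)\|\ge c_0>0$ on $[0,h]$. The constant $c_0$ is independent of the solution and of $R$, because $\varphi=\kappa\Phi$ on $[0,2]$ and $\ell\le2\gamma/\kappa$. Hence

$$\kappa h\le2\int_0^\infty\frac{ds}{\Phi(\max\{s,c_0\})}<2\gamma .$$

In both cases $\kappa h\le2\gamma-d$, with $d>0$ independent of the solution and of $R$. By Proposition 1(a), (9) and (7), the rest of the motion lasts less than $(2n-3)\gamma_R/\kappa$. Fix $R$ so large that

$$T_1:=\frac{2\gamma-d+(2n-3)\gamma_R}{\kappa}<T_c .$$

The settling-time function $S$ of this relay system satisfies $S\le T_1$.

*Step 2: $S$ is continuous.* Solutions are unique in forward time. Off the surface $\sigma_n=0$ the vector field is smooth, and on it Proposition 1(a) applies. By Lemma 1, the solution $x(t;x_0)$ therefore depends continuously on $x_0$. Also, $S(x(t;x_0))=S(x_0)-t$ until the origin is reached.

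We argue as in [21]. Let $x^j\to x_0$. If $t<S(x_0)$, then $x(t;x^j)\ne0$ for large $j$, so $\liminf S(x^j)\ge S(x_0)$. In the other direction,

$$S(x^j)\le S(x_0)+\mathcal T_n\big(x(S(x_0);x^j)\big)\longrightarrow S(x_0).$$

*Step 3: smoothing.* For $\epsilon\ge0$, define the regular inclusion

$$F_\epsilon(x)=\big\{Ax-\kappa\Phi(\|x\|)\,\theta\,e_n:\ |\theta|\le1,\ \ \theta\sigma_n(x)\ge|\sigma_n(x)|-\epsilon\big\}.$$

Then $F_0=\bigcap_{\epsilon>0}F_\epsilon$ is the relay system. Let $V$ be given by Lemma 2 for $F_0$. Put $K_j=\{2^j\le V\le2^{j+1}\}$ for $j\in\mathbb Z$, and $\mu=(T_c-T_1)/3$. For each $j$ there are $\epsilon_j,c_j>0$ such that:

- $\langle\nabla V(x),f\rangle\le-c_j$ for all $x\in K_j$ and $f\in F_{\epsilon_j}(x)$;
- every solution of $\dot x\in F_{\epsilon_j}(x)$ that stays in $K_j$ on $[0,t]$ satisfies
$$t\le S(x(0))-S(x(t))+\mu2^{-|j|}. \tag{13}$$

The first property holds for small $\epsilon_j$ by compactness, and it bounds $t$ by $2^j/c_j$. Suppose that the second failed for a sequence $\epsilon\to0$. By the Arzelà–Ascoli theorem and Lemma 1(i), a subsequence of the offending solutions would converge to a solution of $F_0$ in $K_j$. Along the limit, $t=S(x(0))-S(x(t))$, which contradicts the continuity of $S$.

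Choose a smooth $\theta:\mathbb R^n\setminus\{0\}\to[-1,1]$ with $\theta\sigma_n\ge|\sigma_n|-\epsilon_j$ on each $K_j$. A partition of unity provides it: these conditions are convex in $\theta$, and near any $y\ne0$ the constant $\operatorname{sign}\sigma_n(y)\in\{-1,0,1\}$ satisfies them. Let $u_1(x)=-\kappa\Phi(\|x\|)\theta(x)$ and $u_1(0)=0$. This feedback is continuous.

Under $u_1$, the function $V$ strictly decreases away from the origin. Hence solutions are global, the origin is Lyapunov stable, and each $K_j$ is visited during at most one interval. Summing (13) over $j$ shows that $x(t)\ne0$ implies $t\le S(x_0)+3\mu\le T_c$. The closed loop is thus fixed-time stable, and its settling time has a least upper bound $T_2\in(0,T_c]$.

*Step 4: exact tuning.* Let $\lambda=T_2/T_c\le1$, $D=\operatorname{diag}(\lambda^{n-1},\dots,\lambda,1)$ and $u(x)=\lambda u_1(Dx)$. A curve $x(t)$ solves (3) with $u$ if and only if $Dx(t/\lambda)$ solves it with $u_1$. The new least upper bound is therefore $T_2/\lambda=T_c$. Since $|u(x)|\le\kappa\Phi(\|Dx\|)\le\kappa\Phi(\|x\|)$, the feedback $u$ has the form (4). ∎

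### 3.4. Sharpness of the constant and comparison with open-loop control

The idea of the lower bound is as follows. Solutions that start at the origin or near it make excursions of all intermediate sizes. We select one whose excursion is large on the fast time scale $1/\kappa$, but small enough that $x_1,\dots,x_{n-1}$ barely affect the input bound. Its last component must make $n-1$ large swings, each costing almost $2\gamma/\kappa$. Moreover, it can begin as late as about $\gamma/\kappa$.

*Proof of Theorem 1(ii).* For $n=1$, the inequality $|\dot x|\le\kappa\Phi(|x|)$ gives $\kappa T\ge\gamma$. Let $n\ge2$, $L=(2n-1)\gamma$ and $T'=\kappa T$. We may assume $T'\le L$ and $\kappa\ge1$.

Put $y_i(t)=\kappa^{n-i}x_i(t/\kappa)$ and $r(t)=\|x(t/\kappa)\|$. Then

$$\dot y_i=y_{i+1}\ \ (i<n),\qquad|\dot y_n|\le\Phi(r),\qquad r\le|y_n|+\frac1\kappa\sum_{i<n}|y_i| .$$

Define

$$M=\kappa^{\frac{1-kp}{k(q-p)}},\quad b=\frac M\kappa\sum_{j=0}^{n-2}L^j,\quad\lambda=\frac1{\Phi(2)},\quad c_1=\frac12\Big(\frac\lambda{2n}\Big)^{n-2},\quad H=\frac{c_1M}{L^{n-1}} .$$

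The exponent in $M$ lies in $(0,1)$. We can therefore choose $\kappa_0$ so that $b<1<H$ and $M\ge2\lambda$ for $\kappa\ge\kappa_0$. Finally, let

$$J=\int_b^H\frac{ds}{\Phi(s)},\qquad t_0=\frac J{1+\gamma/\kappa}.$$

*Step 1: every small state occurs at time $t_0$.* Along solutions,

$$|\dot r|\le r/\kappa+\Phi(r)\le(1+\gamma/\kappa)\Phi(r).$$

So $r$ needs at least the time $t_0$ to pass between $b$ and $H$. By Lemma 1(i), any state with $r\le b$, placed at any time $t\le t_0$, can be continued backward to time $0$. Taking a nonzero such state shows that $t_0<T'$. It also follows that every solution that starts at time $t_0$ with $r\le b$ exists up to $T'$ and vanishes there.

*Step 2: a solution of intermediate size.* Consider the solutions on $[t_0,T']$ with

$$y(t_0)=(z,0,\dots,0),\qquad0\le z\le L^{n-2}M .$$

These initial states have $r\le b$, so the solutions form a connected set by Step 1 and Lemma 1(ii). The functional $N(y)=\max_{[t_0,T']}|y_{n-1}|$ is continuous on this set. Since $y(T')=0$, we have $|y_{n-1-j}|\le L^jN(y)$ for $0\le j\le n-2$.

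The zero solution has $N=0$, and any solution with $z=L^{n-2}M$ has $N\ge M$. Hence some solution has $N(y)=M$. Fix it. It satisfies

$$|\dot y_n|\le\Phi(|y_n|+b)\quad\text{on }[t_0,T']. \tag{14}$$

*Step 3: $\max|y_1|\ge c_1M$.* This is clear if $n=2$. If $n\ge3$, then $y_{n-1}$ vanishes at both endpoints. So $|y_{n-1}|=M$ at an interior instant $t_*$, and $y_n(t_*)=0$.

By (14), $|y_n|\le1$ for a time $\lambda$ after $t_*$, and during this time $|y_{n-1}|\ge M-\lambda\ge M/2$. In particular, $t_*+\lambda<T'$. The finite difference of $y_1$ of order $n-2$ and step $\lambda/n$ at $t_*$ equals $(\lambda/n)^{n-2}y_{n-1}(\xi)$ for some $\xi\in[t_*,t_*+\lambda]$. Its modulus is at most $2^{n-2}\max|y_1|$, which proves the claim.

*Step 4: counting swings.* We show that, for $2\le i\le n$, there are $i-1$ instants in $(t_0,T')$ at which $y_i$ has alternating signs and modulus at least $c_1M/L^{i-1}$.

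For $i=2$, apply the mean value theorem between a maximum point of $|y_1|$ and $T'$. To pass from $i$ to $i+1$, add the endpoints $t_0$ and $T'$, where $y_i=0$. This gives $i$ consecutive increments of $y_i$ with alternating signs, each of modulus at least $c_1M/L^{i-1}$. Apply the mean value theorem to each of them.

Since $y_n(t_0)=y_n(T')=0$, it follows that $|y_n|$ passes between $0$ and $H$ at least $2n-2$ times. By (14), each passage takes at least $\int_0^Hds/\Phi(s+b)\ge J$. Therefore

$$\kappa T=T'\ge t_0+(2n-2)J\ge(2n-1)J-\gamma^2/\kappa .$$

Finally,

$$\gamma-J\le\frac{b^{1-kp}}{\alpha^k(1-kp)}+\frac{H^{1-kq}}{\beta^k(kq-1)},$$

and both terms are constant multiples of $\kappa^{-\nu}$. Since $\nu<1$, this proves (5). ∎

**Remark 1.** For $n\ge2$, an error term in (5) is unavoidable, because Step 1 of Section 3.3 gives a feedback with $\kappa T<(2n-1)\gamma$. Thus the constant is sharp over all deadlines, and asymptotically as $T_c\to0$, but not for an individual deadline. We do not claim that the exponent $\nu$ is optimal.

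The next result shows that, for $n\ge2$, (5) cannot be obtained by examining initial states one at a time.

**Proposition 3.** *Let $n\ge2$ and $\kappa,\epsilon>0$. Every initial state of (3) can be steered to the origin, in time less than $2\gamma/\kappa+\epsilon$, by an open-loop input with $|u(t)|\le\kappa\Phi(\|x(t)\|)$.*

*Proof.* For a suitable sign, $\dot x_n=\pm\kappa\Phi(|x_n|)$ has a solution that escapes within the time $\gamma/\kappa$. So every sphere of radius $R>\|x_0\|$ can be reached in less than that time. The same argument in backward time gives a point of this sphere from which the origin is reached in less than $\gamma/\kappa$. It remains to join two points of a large sphere in time $\epsilon$.

Given unit vectors $z^0$ and $z^1$, let $f$ be the Hermite polynomial for which $\xi=(f,f',\dots,f^{(n-1)})$ satisfies $\xi(0)=z^0$ and $\xi(\epsilon)=z^1$. Let $\chi(t)=t^n(\epsilon-t)^n$. Replace $f$ by $f-c\chi$, where $c$ is not one of the finitely many critical values of $f/\chi$. The endpoints are unchanged and $f$ now has no double zero in $(0,\epsilon)$, so $\xi$ avoids the origin.

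The same $c$ works for nearby endpoints. By compactness, we can arrange $\|\xi\|\ge c_2>0$ and $|f^{(n)}|\le c_3$, with constants independent of $z^0,z^1$. The trajectory $R\xi$ respects the input bound once $c_3R\le\kappa\Phi(c_2R)$, which holds for large $R$. ∎

The general bound of [10] is $\gamma/\kappa$ in every dimension. For the chain (3), the open-loop time exceeds this value by a factor of at most two. For memoryless feedback, the factor tends to $2n-1$ as $\kappa\to\infty$.

## 4. Application to robust predefined-time stabilization of arbitrary order

Consider the perturbed chain

$$\dot x=Ax+e_n\big(u+\Delta(t)\big),\qquad|\Delta(t)|\le\delta, \tag{15}$$

where $\Delta$ is measurable and $\delta\ge0$ is known. For $n=1$ and $n=2$, the controllers of [4] guarantee that the settling time is at most $T_c$. The next theorem covers every order and identifies the least upper bound. We write $\bar x=(x_1,\dots,x_{n-1})$, with $\|\bar x\|=0$ if $n=1$.

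**Theorem 2.** *Let $\varphi$ satisfy Assumption 1, let $\sigma_n$ be as in Definition 4, and let $\zeta>0$. Under the control*

$$u=-\Big[\varphi(|x_n|)+\delta+\frac{\zeta\|\bar x\|}{1+\|x\|^2}\Big]\operatorname{sign}\sigma_n(x), \tag{16}$$

*the origin of (15) is fixed-time stable for every admissible $\Delta$, with $T(x_0)\le\mathcal T_n(x_0)$. The supremum of the settling time over all initial states and perturbations is exactly $(2n-1)\ell$.*

*In particular, this supremum equals a given $T_c>0$ for $\varphi=\frac{(2n-1)\gamma}{T_c}\Phi$ when $kq\le2$, and for $\varphi=\frac{(2n-1)\gamma_R}{T_c}\Phi_R$, with $\Phi_R$ as in (12), for all parameters.*

*Proof.* Stability and the upper bound follow from Proposition 2. For the lower bound, take $\Delta\equiv\delta$. If $n=1$, then $T(x_0)=G(x_0)\to\ell$ as $x_0\to+\infty$.

Let $n\ge2$, $H>1$, $v=(-H,H,-H,\dots)\in\mathbb R^{n-1}$ and $z=X_n(w_v)$. Then $\sigma_n(z)=0$. By Proposition 1(a), every solution from $z$ settles in exactly $(2n-3)G(H)$.

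Starting at $z$, follow backward in time a trajectory with

$$\dot x_n=-\varphi(|x_n|)-\frac{\zeta\|\bar x\|}{1+\|x\|^2},$$

until $x_n=H$ or the time $2\ell$ has elapsed. On this arc $x_n$ is monotone, so Lemma 3(b) gives

$$\|x\|\ge r_H:=C^{-1}\int_1^H\frac{s\,ds}{\varphi(s)}>0 .$$

Hence $\dot x_n<0$, the component $x_n$ falls, and the value $H$ is reached within the backward time $2G(H)<2\ell$. By Lemma 4(b), $\sigma_n\ge0$ on the arc, so the arc is a solution of (15)–(16).

On this arc $|\dot x_n|\le\varphi(|x_n|)+\zeta/r_H$. The settling time from its initial point is therefore at least

$$2\int_0^H\frac{ds}{\varphi(s)+\zeta/r_H}+(2n-3)G(H).$$

As $H\to\infty$ we have $r_H\to\infty$, and this expression tends to $(2n-1)\ell$ by monotone convergence. ∎

**Example 1.** Let $n=2$ and $E(z)=\int_0^z|s|\,ds/\varphi(|s|)$. Then $\sigma_2(x)=x_1+E(x_2)$. Where $\sigma_2>0$, solving (6) for the zigzag gives

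$$\mathcal T_2(x)=G(x_2)+2\,G\Big(E^{-1}\Big(\frac{x_1+|E(x_2)|}{2}\Big)\Big),$$

which tends to $3\ell$ as $x_2\to+\infty$.

Take $\alpha=\beta=k=1$, $p=1/2$ and $q=3/2$, so that $\gamma=\pi$. The controller becomes

$$u=-\Big[\frac{3\pi}{T_c}\big(|x_2|^{1/2}+|x_2|^{3/2}\big)+\delta+\frac{\zeta|x_1|}{1+\|x\|^2}\Big]\operatorname{sign}\sigma_2,$$

$$\sigma_2=x_1+\frac{2T_c}{3\pi}\Big(|x_2|^{1/2}-\arctan|x_2|^{1/2}\Big)\operatorname{sign}x_2 .$$

Its worst-case settling time is exactly $T_c$, for all $\delta\ge0$ and $\zeta>0$.

**Remark 2.** For $n\ge3$, evaluating $\sigma_n$ requires solving $n-2$ scalar moment equations for the zigzag $w^{\hat x}$, which exists and is unique by Lemma 3(c). The continuous feedback of Theorem 1(i) is obtained by a compactness argument, and we give no closed formula for it.

## 5. Conclusion

For a chain of $n$ integrators with $|u|\le\kappa\Phi(\|x\|)$, the role of the scalar constant $\gamma$ is played by $(2n-1)\gamma$. The gain $(2n-1)\gamma/T_c$ allows a continuous time-invariant feedback with strong predefined time $T_c$, and no smaller constant serves all deadlines with memoryless feedback. The underlying relay construction also yields robust controllers of every order whose worst-case settling time is known exactly. Controllers with memory, multi-input plants and the sharp order of the error in (5) remain to be studied.

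## Appendix A. Auxiliary Results

**Proposition A.1.** *Let $d\not\equiv0$ be continuous on $[a,\infty)$, zero on $[b,\infty)$, and monotone on each of $m$ consecutive intervals that cover $[a,b]$. Then $d$ has zeros $t_1<\dots<t_r$ in $(a,b)$, with $0\le r\le m-1$, such that $d(t)\prod_{j=1}^r(t_j-t)$ does not change sign on $[a,\infty)$. If $d(a)=0$, then $r\le m-2$.*

*Proof.* Suppose that $d$ takes nonzero values of alternating signs at $s_0<\dots<s_r$. Appending $b$ gives $r+1$ consecutive increments of alternating signs. If $d(a)=0$, prepending $a$ gives $r+2$.

Each such increment contains one of the same sign that lies within a single interval of monotonicity. These smaller increments are ordered, and consecutive ones lie in different intervals. Hence $r+1\le m$, and $r+2\le m$ if $d(a)=0$.

Now take a longest such sequence, and put $t_j=\inf\{t>s_{j-1}:d(t)d(s_j)>0\}$. These points are zeros of $d$. By maximality, $d$ does not change sign on any of the $r+1$ intervals into which they divide $[a,\infty)$, and its sign alternates from one interval to the next. ∎

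*Reduction of Lemma 1(ii) to bounded $F$.* For bounded $F$, the solutions from a given point form a compact connected set that depends upper semicontinuously on that point [17], [18, §7]. The union of these sets over $K$ is then compact and connected. It therefore suffices to show that the solutions from $K$ are uniformly bounded, since $F$ can then be modified outside a large ball.

Suppose instead that solutions $x^j$ satisfy $\max\|x^j\|\to\infty$. For each large integer $R$, stop $x^j$ when its norm first equals $R$. By a diagonal argument, along a subsequence, the stopping times and the stopped curves converge for every $R$. By Lemma 1(i), the limits form one solution from $K$ that reaches every large sphere by time $t_1$. This contradicts the hypothesis. ∎
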